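# The exact price of a switch in growing expert ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for tracking the best expert charge each switch twice: once for the new expert, and once for the time of the change. Suppose an ensemble gains one expert per epoch, and the comparison sequence makes $m$ switches in $n$ rounds. The theorem of Jacobs, Shalizi and Clauset [10] charges $\ln q$ for an expert chosen in epoch $q$, and at least $\ln(n/m)$ for the time.

We construct a forecaster whose second charge is $\ln(2\ln\ln Q)+o(1)$, where $Q$ is the final size of the ensemble, and prove that the constant $2$ is best possible. For $(\ln Q)^2\le m\le n/(\ln Q)^4$, the minimax tracking regret is

$$\sqrt{\tfrac{nm}{2}\bigl(\ln Q+\ln\ln\ln Q+\ln 2-1+o(1)\bigr)}.$$

For a fixed ensemble the same formula holds without the $-1$.

## 1 Introduction

When a time series is non-stationary, the model that predicts it best changes, and may not even exist when forecasting begins. One response is to keep adding models and to compete with the best sequence of models in hindsight. The order of magnitude of the resulting regret is understood. Here we determine what one switch costs, up to an additive error that vanishes as the ensemble grows.

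### 1.1 Prediction with expert advice

**Game theoretic setup.** The ensemble sizes satisfy $1\le N_1\le N_2\le\dots\le Q$. For $t=1,\dots,n$:

1. The **Forecaster** learns $N_t$ and chooses a distribution $\mathbf p_t$ on $\{1,\dots,N_t\}$.
2. The **Environment** reveals losses $\ell_{i,t}\in[0,1]$ for $i\le N_t$.
3. The **Forecaster** incurs the expected loss $\mathbf p_t\cdot\ell_t$.

The *tracking regret* against a sequence with $i_t\le N_t$ is

$$R(i_1,\dots,i_n)=\sum_{t=1}^n(\mathbf p_t\cdot\ell_t-\ell_{i_t,t}).$$

A sequence with $m$ switches consists of $m+1$ constant *segments*, starting at $1=t_0<t_1<\dots<t_m$. The ensemble of [10] has epochs of length $\tau$, so that $N_t=\lceil t/\tau\rceil$ and $n=Q\tau$. In that case $m_q$ denotes the number of switches in epoch $q$.

### 1.2 Related results

Our starting point extends the fixed shares bound of Herbster and Warmuth [9].

**Theorem (Jacobs, Shalizi & Clauset [10], §3.5).** *The modified fixed shares forecaster with parameters $\eta,\alpha$ satisfies*

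$$R(i_1,\dots,i_n)\le\frac1\eta\ln\frac1{\alpha^m(1-\alpha)^{n-m}}+\frac1\eta\sum_q m_q\ln q+\frac\eta8n.\tag{1}$$

For every $\alpha$, the first logarithm is at least $m\ln(n/m)$. A logarithm of time per switch also appears in [13], in the mirror descent analysis of [4], and in the parameter-free bounds of Mourtada and Maillard [11] for exp-concave losses.

For bounded losses and a fixed ensemble, this logarithm is known to be unnecessary. The closest results are the drifting-expert bounds of Buchbinder, Chen, Naor and Shamir [3], based on a shifted entropy, and those of Pasteris, Hicks, Mavroudis and Herbster [12]. The latter attain the optimal order on every segmentation, with a leading constant about $3.41$ times that of exponential weights. These results settle the regret up to constant factors.

For the ensemble of [10], Theorem 1 below gives

$$R(i_1,\dots,i_n)\le\frac{m\ln(2\ln\ln Q)+o(m+\ln Q)}\eta+\frac1\eta\sum_q m_q\ln q+\frac\eta8n\tag{2}$$

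as $Q\to\infty$, uniformly in all other quantities. Theorem 2 gives the minimax value, which shows that the constant in Theorem 1 cannot be improved. We also show that independent fair coins, the classical source of lower bounds [5], do not attain this value.

## 2 Sharing Within the Ensemble

This section is informal, and the proofs do not depend on it.

A tracking forecaster keeps every weight above a floor. With a shifted entropy [1, 3], a floor of total mass $\delta$ makes a switch cost $\ln(N/\delta)$ and inflates $\eta n/8$ by a factor $1+O(\delta)$. Balancing the two leaves an excess of $\ln\ln N$ per switch. We make two changes.

First, we tie the floor to the leading expert, as the work function does in metrical task systems [1]. We pay for it by reducing the curvature of the potential whenever the leader's weight exceeds a threshold $\theta$. Concavity plays a similar role in functionally generated portfolios [7]. The excess becomes about $\ln(4\ln(1/\theta))$, and the floor remains unpaid for while the leader is below $\theta$.

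Second, we raise the floor only part of the time. With time measured in units of $8/\eta^2$ rounds, the costly segments have length close to $\ln N$, with deviations of about $\sqrt{\ln N}$. Other segments are better served by a slightly different learning rate. Costly switches are therefore nearly periodic, and windows of width about $\sqrt{\ln N}$ catch them. This permits $1/\theta\approx\sqrt{\ln N}$ and produces the constant $2$. A master forecaster chooses among window schedules, in the spirit of [8, 12].

The lower bound uses a branching population of about $\sqrt{\ln N}$ leaders. It was suggested by the exponential model of Brunet, Derrida, Mueller and Munier [2], whose speed is the iterated logarithm of its population size.

## 3 Modifying the Forecaster

Fix $D\in[\frac12,1]$ such that

$$\frac1{N_t}\sum_{i\le N_t}(\ell_{i,t}-\ell_{j,t})^2\le D\quad\text{for all }t\text{ and }j\le N_t.\tag{3}$$

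The choice $D=1$ is always valid. Smaller values are used only in §3.6. Our parameters are:

- $\Lambda=\ln Q$, $L=\ln\Lambda$, $K=\ln L$, $\omega=\sqrt L$ and $\zeta=K/\omega$
- $\delta=\Lambda^{-2}$ and $\bar\varepsilon=(1-6/\omega)/(2DL)$, the low and high floors
- $B=2L^4\sqrt\Lambda$, the half-width of a window, and $\theta=1/B$
- $a=(2/L)(1-2/\omega)$, the strength of the curvature correction

Throughout, $Q$ exceeds a large absolute constant. Since $a\ln(\omega/\theta)=1-2/\omega+O(K/L)$, we have

$$\delta\le\bar\varepsilon\le e^{-K},\qquad\delta\le e^{-K}\theta,\qquad a\omega\le\tfrac12,\qquad1-(K+1)e^{-K}-a\ln\frac\omega\theta>\frac1\omega\ge a.\tag{4}$$

### 3.1 The potential

Let $k(h)=\min(\max(h,0),K)$. Let $f$ solve $f'=f+k$, with $f=0$ on $(-\infty,0]$. Then $f,f'\ge0$, and $f(h)=(1-e^{-K})e^h-K$ for $h\ge K$.

Writing $w=e^M$, let $g(M)=w\ln(w/\theta)-w+\theta$ for $w\ge\theta$, and $g(M)=0$ otherwise. Its derivatives in $M$ satisfy

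$$g'=w\ln_+(w/\theta)=g+(w-\theta)_+,\qquad g''=g'+w\mathbf 1_{\{w>\theta\}}.$$

Fix $N$ and $\varepsilon\in\{0,\bar\varepsilon\}$. For $y\in\mathbb R^N$ with $M=\max_iy_i\le\ln\omega$, put $w=e^M$ and define

$$e^b=\frac{\max(\varepsilon w,\delta)}N,\qquad h_i=y_i-b,\qquad\Psi(y)=e^b\sum_if(h_i)-a\,g(M).$$

This expression is nonincreasing in $M$ and in $b$, because $\partial_b[e^bf(y_i-b)]=-e^bk(h_i)$. Hence $\Psi$ is a minimum of *branches*. A branch replaces $M$ by some $y_j$, and replaces $\max(\varepsilon w,\delta)$ by its first argument (written $\chi=1$, and allowed only if $\varepsilon>0$) or its second ($\chi=0$).

A branch is *active* at $y$ if both choices attain their maxima. Each branch has a locally Lipschitz gradient $(\Psi_i)_i$. We write $T=\sum_i\Psi_i$.

**Lemma 1.**

*(a) For each $x\in\mathbb R^N$ there is a unique $\Phi(x)=\Phi_{N,\varepsilon}(x)>\max_ix_i-\ln\omega$ with $\Psi(x-\Phi(x)\mathbf 1)=1$, and $\Phi$ is nondecreasing. At $x-\Phi(x)\mathbf 1$, every active branch has $\Psi_i\ge0$ and $T\ge1-aw\ge\frac12$. If $w>\theta$, it also has $\Psi_j\ge aw$.*

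*(b) Replacing each $x_i$ by $\max(x_i,\Phi(x)+b)$, which we call lifting, leaves $\Phi$ unchanged. Afterwards $x_i\ge\Phi(x)-\ln N-2L$ for all $i$. If $\varepsilon=\bar\varepsilon$, then also $x_i\ge\max_lx_l-\ln(N/\bar\varepsilon)$.*

*(c) Passing to parameters $N'\ge N$ and $\varepsilon'$, with the new coordinates set to $-\infty$, raises $\Phi$ by at most $2\zeta\bigl(\mathbf 1_{\{\varepsilon'<\varepsilon\}}+\ln(N'/N)\bigr)$.*

**Proof.** (a) On an active branch,

$$\Psi_i=e^bf'(h_i)-\mathbf 1_{\{i=j\}}\Bigl(\chi e^b\sum_lk(h_l)+ag'\Bigr),$$

$$T=\Psi+(1-\chi)e^b\sum_lk(h_l)-a(w-\theta)_+\ge\Psi-aw.$$

If $\chi=0$ and $w\le\theta$, then $\Psi_i$ has no negative term. Otherwise (4) gives $Ne^b\le e^{-K}w$, so $h_j\ge K$ and

$$\Psi_j\ge w\bigl(1-(K+1)e^{-K}-a\ln(\omega/\theta)\bigr)>w/\omega\ge aw.$$

Thus $\Psi$ is nondecreasing. The same estimate, applied to $\Psi\ge e^bf(h_j)-ag'$, gives $\Psi>1$ when $w=\omega$.

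As $\phi$ increases from $\max_ix_i-\ln\omega$, the value $\Psi(x-\phi\mathbf 1)$ therefore falls from above $1$ to $0$, with slope at most $\frac12-\Psi$. Existence, uniqueness and monotonicity follow.

(b) Since $\Psi=1$, the leader has $h_j>0$. Lifting therefore changes neither $w$, nor $b$, nor any $f(h_i)$. The inequalities follow from the definition of $b$.

(c) The new coordinates contribute nothing to $\Psi$. Let $I=\mathbf 1_{\{\varepsilon'<\varepsilon\}}+\ln(N'/N)$. At fixed $y$, the quantity $e^b$ falls by at most $\bar\varepsilon\omega I/N$. The derivative of $\Psi$ in $e^b$ lies in $[-KN,0]$, so $\Psi$ rises by at most $K\bar\varepsilon\omega I\le\zeta I$. The slope in $\phi$ is at most $-\frac12$ while $\Psi\ge1$, which gives the claim. ∎

We write $p(x)$ for the probability vector $(\Psi_i/T)_i$, computed at $x-\Phi(x)\mathbf 1$ on an active branch chosen by a fixed rule.

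### 3.2 The modified forecaster

Let $0<\eta\le8$, and let $v_{i,t}=1-\ell_{i,t}$ denote the gains.

**Base forecasters.** A base forecaster $c$ has a rate multiplier $\rho_c$ and a set of *open* rounds. There are two kinds.

- Two have $\rho_c=1\pm\Lambda^{-1/2}$ and no open rounds.
- The others have $\rho_c=1$, a period $P=l\sqrt\Lambda$ and a phase $P_0=l'\sqrt\Lambda$, for integers $0\le l'<l\le\sqrt\Lambda+1$. Round $t$ is open if $\eta^2t/8$ is within $B$ of $P_0+P\mathbb Z$.

Their number $J$ is at most $\Lambda$. Put $\varepsilon_{c,t}=\bar\varepsilon$ in open rounds and $\varepsilon_{c,t}=0$ otherwise. Put $\kappa_{c,t}=\rho_c(\frac18+\delta+\varepsilon_{c,t}\theta)$.

**Construction.** Start with scores $x^c=0\in\mathbb R^{N_1}$ and master scores $z=0\in\mathbb R^J$. For $t=1,2,\dots$:

1. For each $c$, give new experts the score $-\infty$ and lift $x^c$ using $\Phi_{c,t}=\Phi_{N_t,\varepsilon_{c,t}}$. Lift $z$ using $\Phi_*=\Phi_{J,0}$.
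2. Play $\mathbf p_t=\sum_cp_c(z)\,p(x^c)$.
3. Compute the credits
$$G_{c,t}=\frac{\Phi_{c,t}(x^c+\rho_c\eta v_t)-\Phi_{c,t}(x^c)}{\rho_c}-\eta^2\kappa_{c,t}.$$
4. Add $\rho_c\eta v_t$ to $x^c$, and add $G_{c,t}/\omega$ to $z_c$.

The forecaster stores $O(N_t\ln Q)$ numbers and solves $O(\ln Q)$ monotone scalar equations per round. It does not need to know $n$, $m$ or the arrival times.

### 3.3 Curvature of the potential

Call a function *regular* if it is locally a minimum of finitely many functions with Lipschitz derivatives. A regular function of one variable is locally semiconcave, so

$$\phi(s)\le\phi(0)+s\phi'(0+)+\tfrac{s^2}2\operatorname*{ess\,sup}_{[0,s]}\phi''.\tag{5}$$

**Lemma 2.** *Let $x(s)$ have regular coordinates whose derivatives differ from one another by at most $1$. Put $\phi(s)=\Phi(x(s))$ and $p=p(x(s))$. Then $\phi$ is regular, and $\phi'(0+)\le p(x(0))\cdot x'(0+)$. For almost every $s$, we have $\phi'=p\cdot x'$ and the following bounds.*

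*(a) If $\varepsilon=0$, then $\phi''\le p\cdot x''+\operatorname{Var}_p(x')+2\delta$.*

*(b) If $x(s)=x+sv$, where $v\in[0,1]^N$ satisfies (3), then*

$$\phi''\le\tfrac14-\tfrac12(\phi'-\tfrac12)^2+2\delta+2\varepsilon\theta.$$

**Preliminaries.** Near any point, $\Psi$ is the minimum of the branches active at that point. Each has $T\ge\frac12$, so the implicit function theorem solves its equation for $\Phi$, with a Lipschitz gradient $(\Psi_i/T)_i$. Locally, $\Phi$ is the minimum of these solutions.

This gives the bound on $\phi'(0+)$. It also makes $\phi$ regular, because a nondecreasing function commutes with a minimum in any one coordinate.

**Proof.** Put $v=x'$ and $\Delta_i=v_i-\phi'$. On the set of $s$ where a given branch is active, that branch equals $1$ at $x(s)-\phi(s)\mathbf 1$. Its first two derivatives in $s$ therefore vanish almost everywhere on this set. The first derivative gives $\phi'=p\cdot v$.

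For the second, use $b'=\chi\Delta_j$, $f=f'-k$ and $f''=f'+k'$. The part of $(e^bf(h_i))''$ that is quadratic in the velocities is

$$e^b\bigl[f'(h_i)\Delta_i^2-\chi k(h_i)\Delta_j^2+k'(h_i)(\Delta_i-\chi\Delta_j)^2\bigr].$$

Where $k'$ or $g''$ is undefined, the corresponding velocity vanishes almost everywhere, so those points do not matter. Summing, including the term $-ag''\Delta_j^2$, and using $k'\le1$, we obtain

$$\phi''\le p\cdot x''+\operatorname{Var}_p(v)+E,\qquad E=\frac1T\Bigl(e^b\sum_i(\Delta_i-\chi\Delta_j)^2-aw\mathbf 1_{\{w>\theta\}}\Delta_j^2\Bigr).$$

If $\chi=0$, then $E\le2\delta$. This proves (a).

For (b), put $d=\phi'-\frac12$ and $\bar v=v_j-\frac12$. Then

$$\operatorname{Var}_p(v)\le\tfrac14-d^2-p_j(\tfrac14-\bar v^2).$$

This settles the case $\chi=0$. It also settles the case $\chi=1$, $w\le\theta$, where $E\le2\varepsilon\theta$.

In the remaining case put $\nu=aw/T$. Lemma 1(a) gives $\nu\le p_j$ and $\nu\le a\omega/(1-a\omega)\le2/\omega$. Hence

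$$\bar\varepsilon D\le\tfrac a4(1-4/\omega)\le\tfrac a4(1-2\nu).$$

By (3), $E\le\frac\nu4-\frac{\nu^2}2-\nu(\bar v-d)^2$. Therefore

$$\phi''\le\tfrac14-d^2-\tfrac{\nu^2}2+\nu\bigl(\bar v^2-(\bar v-d)^2\bigr)\le\tfrac14-d^2-\tfrac{\nu^2}2+\nu|d|\le\tfrac14-\tfrac{d^2}2.\qquad∎$$

### 3.4 Regret bounds for the modified forecaster

**Theorem 1.** *There are absolute constants $C$ and $Q_0$ with the following property. For $Q\ge Q_0$, $\eta>0$ and $D\in[\frac12,1]$, one forecaster satisfies*

$$R(i_1,\dots,i_n)\le\frac{m\ln(2D\ln\ln Q)+C\zeta\,(m+\ln Q)}\eta+\frac1\eta\sum_{r=0}^m\ln N_{t_r}+\frac\eta8n$$

*for all $n$, all arrival schedules, all losses obeying (3) and all sequences. Here $\zeta=\ln\ln\ln Q/\sqrt{\ln\ln Q}\to0$.*

Taking $D=1$ and $N_t=\lceil t/\tau\rceil$ gives (2).

**Preliminaries.** Since $R\le n$, we may assume $\eta\le8$. We need one inequality for the master and one for the base forecasters.

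*The master.* Fix a round. For $0\le s\le\eta$, let $G_c(s)$ be the expression in step 3 with $s$ in place of $\eta$. By Lemma 2(b), almost everywhere,

$$G_c'=\sigma_c-2s\kappa_{c,t}\quad\text{with }\sigma_c\in[0,1],\qquad G_c''\le-\tfrac14(\sigma_c-\tfrac12)^2.$$

Let $\psi(s)=\omega\Phi_*(z+G(s)/\omega)$ and $\pi=p(z+G(s)/\omega)$. The velocities $G_c'/\omega$ differ by $O(1/\omega)$, so Lemma 2(a) applies. Since $\kappa_{c,t}=\frac18+O(\Lambda^{-1/2})$,

$$\operatorname{Var}_\pi(G')\le2\sum_c\pi_c(\sigma_c-\tfrac12)^2+O(1/\Lambda).$$

As $2/\omega\le\frac14$, it follows that

$$\psi''\le\pi\cdot G''+\frac{\operatorname{Var}_\pi(G')}\omega+2\delta\omega\le O\Bigl(\frac1{\omega\Lambda}\Bigr).$$

Also $\psi'(0+)\le\mathbf p_t\cdot v_t$. By (5), the round increases $\omega\Phi_*$ by at most $\eta\,\mathbf p_t\cdot v_t+O(\eta^2/(\omega\Lambda))$.

Now divide time into $H$ intervals, called *pieces*, and assign a base forecaster $c(t)$ that is constant on each piece. By Lemma 1, we have $z_c\ge\Phi_*-\ln J-2L$ after the first lifting in a piece, and $\Phi_*\ge z_c-\ln\omega$ at its end. Lifting never lowers $z_c$. Summing over the pieces gives

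$$\eta\sum_t\mathbf p_t\cdot v_t\ge\sum_tG_{c(t),t}-O(L^{3/2})H-O\Bigl(\frac{\eta^2n}{\omega\Lambda}\Bigr).\tag{6}$$

*The base forecasters.* Write $\lambda_r=\ln N_{t_r}$. Suppose a piece $I$ consists of $m_I+1$ whole segments, and its $m_I$ internal switches occur in rounds that are open for $c$.

Follow the score that $c$ gives to the expert $i_t$. It starts within $\ln N+2L$ of the potential and gains $\rho_c\eta v_{i_t,t}$ in each round. It loses at most $\lambda_r+\ln(1/\bar\varepsilon)$ at an internal switch. It ends at most $\ln\omega\le L$ above the potential. Lemma 1(c) controls the changes of potential between rounds, so

$$\sum_{t\in I}(\eta v_{i_t,t}-G_{c,t})\le\eta^2\sum_{t\in I}\kappa_{c,t}+\frac1{\rho_c}\Bigl(\sum_{t_r\in I}\lambda_r+m_I\ln\frac1{\bar\varepsilon}+3L+2\zeta(F_I+\Gamma_I)\Bigr).\tag{7}$$

Here $F_I$ counts the changes from open to closed within $I$, and $\Gamma_I$ is the increase of $\ln N_t$ within $I$.

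**Proof.** Let $u_r$ be $\eta^2/8$ times the length of segment $r$. Call the segment *typical* if $|u_r-\lambda_r|\le L^2\sqrt\Lambda$. Let $A$ be the number of atypical segments.

Over all pieces, the terms $\Gamma_I$ in (7) contribute $O(\zeta\Lambda)$, and the term $\delta$ in $\kappa_{c,t}$ contributes $O(\delta\eta^2n)$. We set these aside until the end.

*Atypical segments.* Each forms its own piece. Assign it the base forecaster with $\rho=1-\operatorname{sign}(u_r-\lambda_r)\Lambda^{-1/2}$. Then

$$\rho u_r+\frac{\lambda_r}\rho=u_r+\lambda_r+(\rho-1)(u_r-\lambda_r)+\frac{(\rho-1)^2\lambda_r}\rho\le u_r+\lambda_r-L^2+2.$$

So the right side of (7) is at most $u_r+\lambda_r-L^2+O(L)$.

*Typical segments.* Give segment $r$ the period $P=\sqrt\Lambda\,(1+\lfloor\lambda_r/\sqrt\Lambda\rfloor)$, so that $|u_r-P|\le(L^2+1)\sqrt\Lambda$. The period is nondecreasing in $r$. Hence there are at most $A+1+\sqrt\Lambda$ maximal runs of consecutive typical segments with a common period. Cut each run into pieces of $\lfloor L^2\rfloor$ segments and at most one shorter piece. Then

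$$H\le2A+1+\sqrt\Lambda+(m+1)/\lfloor L^2\rfloor.$$

For each such piece, choose the phase so that its first round has $\eta^2t/8$ within $\sqrt\Lambda$ of $P_0+P\mathbb Z$. Every internal switch is then within $\sqrt\Lambda+L^2(L^2+1)\sqrt\Lambda\le B$ of this progression, so it occurs in an open round.

If $P\le2B$, all rounds are open and $u_r\le3B$. If $P>2B$, then $u_r\le2P$, and the segment meets at most four windows. In both cases a segment accounts for $O(1)$ closings and $O(B/\eta^2)$ open rounds. The closings cost $O(\zeta)$, and the open rounds cost an additional $O(B\bar\varepsilon\theta)=O(1/L)$.

Since $\ln(1/\bar\varepsilon)=\ln(2DL)+O(\zeta)$, the right side of (7) is at most

$$\sum_{t_r\in I}(u_r+\lambda_r)+m_I\ln(2DL)+O(\zeta)(m_I+1)+3L.$$

*Combining over all pieces.* Add these bounds and use (6). The term $-L^2A$ absorbs $O(L^{3/2})A$, and the rest of $O(L^{3/2})H$ is $O(\zeta(m+\Lambda))$. Thus

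$$\eta R\le(1+\iota)\frac{\eta^2n}8+\sum_r\lambda_r+m\ln(2DL)+O(\zeta)(m+\Lambda),$$

where $\iota=C'/(\omega\Lambda)$ for an absolute constant $C'$.

Finally, run the forecaster with $\eta/(1+\iota)$ in place of $\eta$. The first term of the regret bound becomes $\eta n/8$. The others are multiplied by $1+\iota$, which adds only $O((m+1)/(\omega\eta))$. ∎

### 3.5 Setting η: the minimax regret

Fix $\gamma\ge0$ and let $N_t=\lceil Q(t/n)^\gamma\rceil$. The ensemble of [10] has $\gamma=1$, and a fixed ensemble has $\gamma=0$. Let $V$ be the smallest regret that a forecaster can guarantee against all losses in $[0,1]$ and all sequences with at most $m$ switches.

**Theorem 2.** *As $Q\to\infty$, uniformly over $(\ln Q)^2\le m\le n/(\ln Q)^4$,*

$$V=\sqrt{\frac{nm}2\bigl(\ln Q+\ln\ln\ln Q+\ln2-\gamma+o(1)\bigr)}.$$

*A single forecaster attains this bound for all such $m$ simultaneously.*

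The upper bound is derived from Theorem 1, so the constant $2$ in that theorem cannot be reduced.

**Preliminaries.** For $t\ge n/\Lambda^2$ we have $\ln N_t=\Lambda+\gamma\ln(t/n)+o(1)$, and $\int_0^1\ln s\,ds=-1$. The lower bound rests on the following result, proved in Appendix A.

**Proposition.** *Let $N\to\infty$. Let $n_0\ge\frac12(\ln N)^4$ and $(\ln\ln N)^2\le k\le2(\ln\ln N)^2$ be integers. There is a random array of losses in $\{0,1\}$, for $N$ experts and $kn_0$ rounds, in which each loss has conditional mean $\frac12$ given the earlier rounds. Against the best sequence with at most $k$ segments, every forecaster has expected regret at least*

$$k\sqrt{\frac{n_0}2\bigl(\ln(2N\ln\ln N)-o(1)\bigr)}.$$

*The $o(1)$ is uniform in $n_0$ and $k$.*

**Proof of Theorem 2.** *Upper bound.* Split time into $\lceil L\rceil$ blocks of nearly equal lengths $n_j$. Let $\Lambda_j=\ln N_t+\ln(2L)+C\zeta$, with $t$ the last round of block $j$. Restart the forecaster of Theorem 1 in each block, with $D=1$ and $\eta=\Lambda_j/\mu$.

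A sequence with $m_j$ switches inside block $j$ causes regret at most $n_j\Lambda_j/(8\mu)+\mu(m_j+2)$ there. Summing and choosing the best $\mu$ gives

$$V\le\sqrt{\tfrac12\,(m+2\lceil L\rceil)\sum_jn_j\Lambda_j}.$$

Here $\sum_jn_j\Lambda_j=n(\Lambda+\ln(2L)-\gamma+o(1))$ and $L\Lambda/m\to0$, which gives the bound.

If $m$ is unknown, combine the forecasters for $m=1,\dots,n$ by exponential weights, with initial weights $1/(m(m+1))$ and rate $n^{-1/2}$. By [5, Lemma 5.1], this adds at most $\sqrt n\,(2\ln(m+1)+\frac18)$. That is $o(\sqrt{nm/\Lambda})$, so the $o(1)$ absorbs it.

*Lower bound.* Put $n_0=\lfloor n/m\rfloor$ and $k=\lceil L^2\rceil$. Lay out $\lfloor m/k\rfloor$ consecutive cycles of $kn_0$ rounds, and discard those that start before $n/\Lambda^2$. In each remaining cycle, apply the Proposition independently to the experts present at its start. Set all other losses to $\frac12$. The concatenated sequences make at most $m$ switches.

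There are $(m/k)(1-O(L^2/\Lambda^2))$ remaining cycles. One that starts at time $t$ contributes expected regret at least

$$k\sqrt{\tfrac{n_0}2\bigl(\Lambda+\ln(2L)+\gamma\ln(t/n)-o(1)\bigr)}.$$

Over these cycles, $\ln(t/n)$ is $O(L)$ and has average $-1+o(1)$. Expanding the square root about this average incurs a relative error $O(L^2/\Lambda^2)=o(1/\Lambda)$. Summing proves the lower bound. ∎

### 3.6 Corollary: Independent fair coins are not the worst case

**Corollary.** *Let a fixed ensemble of $Q$ experts have independent fair losses in $\{0,1\}$, and let $(\ln Q)^2\le m\le n\le e^{\sqrt Q}$. Against the best sequence with at most $m$ switches, every forecaster has expected regret at most*

$$\sqrt{\tfrac{nm}2\bigl(\ln Q+\ln\ln\ln Q+o(1)\bigr)}.$$

**Proof.** All forecasters have expected loss $n/2$, so it suffices to consider one. By Hoeffding's inequality, (3) holds with $D=\frac12+\frac1L$ except with probability at most $2ne^{-2Q/L^2}=o(1/n)$. Apply Theorem 1 with this $D$ and the best $\eta$. ∎

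## 4 Conclusion

We replaced the cost of locating a switch in (1) by $\ln(2\ln\ln Q)$, and determined the minimax price of a switch up to $o(1)$ for fixed and polynomially growing ensembles. The constant term records features that order bounds miss. Linear growth of the ensemble lowers it by exactly $1$, and restricting the environment to independent fair coins lowers it by at least $\ln2$ for a fixed ensemble.

## 5 Future work

The results are asymptotic. The error $\zeta$ decays very slowly and $Q_0$ is enormous, so we claim no gain at practical ensemble sizes. Theorem 1 covers every $m$, but we have not determined the constant term for $m<(\ln Q)^2$ or $m>n/(\ln Q)^4$.

## Appendix A

### Constructing the environment

We prove the Proposition. Here $\Lambda=\ln N$ and $L=\ln\Lambda$, and the other parameter names of §3 are reassigned. Fix $\epsilon\in(0,\frac1{20})$. Implied constants may depend on $\epsilon$.

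**Preliminaries.** Write each loss as $(1-\xi_{i,t})/2$, with a sign $\xi_{i,t}=\pm1$. Every sign will be conditionally fair. The expected regret is then half the expected maximum of $\sum_t\xi_{i_t,t}$. Set

$$\lambda=\ln(2NL)-20\epsilon,\qquad\beta=\sqrt{2\lambda/n_0}=O(\Lambda^{-3/2}),\qquad c=\ln\cosh\beta.$$

We have $\frac12\beta\tanh\beta\le c\le\frac12\beta^2$ and $cn_0=\lambda-o(1)$.

The *score* of $t$ signs with sum $S_t$ is $A_t=\beta S_t-ct$. For fair signs, $e^{A_t}$ is a martingale of mean one. Let $\tilde P$ be the measure with this density process. Under $\tilde P$, the signs are independent with mean $\tanh\beta$, and $e^{-A_t}$ is a martingale.

We also set

$$d=\Bigl\lceil\frac{\ln L}\beta\Bigr\rceil,\quad s_0=\Bigl\lceil\frac{2L}{\beta^2}\Bigr\rceil,\quad s_1=\Bigl\lceil\frac{L^2}{\beta^2}\Bigr\rceil,\quad\nu=\frac{\sqrt{8\lambda}}{\beta^2},\quad J=\Lambda^{(1-\epsilon)/2},\quad N'=N-2\Bigl\lceil\frac N\Lambda\Bigr\rceil.$$

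Let $\varphi(u)=e^{-u^2/(2W^2)}\mathbf 1_{\{|u|\le U\}}$, and let $G$ be standard normal. Choose first $W$ and then $U$ large enough that, for $|u|\le U$,

$$\mathbf E\varphi(u+G)\ge\frac W{\sqrt{W^2+1}}e^{-u^2/(2W^2+2)}-e^{-U^2/(2W^2)}\ge(1-\tfrac\epsilon2)\varphi(u).\tag{8}$$

**Construction.** Reserve $\lceil N/\Lambda\rceil$ experts, and give them fair signs independent of everything else. For now, suppose that the supply of other experts is unlimited. Idle experts receive independent fair signs.

Certain experts become *leaders*. A leader of generation $g$ born at time $gn_0+u\nu$ has *offset* $u\in[-U,U]$ and *weight* $\varphi(u)$. At birth it starts a two-stage *trial*, using fresh coins.

1. **Duel.** The leader receives fair signs, with partial sums $S_t$. A pool of $N'$ idle experts all receive the opposite signs. Let $\rho$ be the first time that $S$ is $d$ below its running maximum. The duel stops at time $\min(\rho,s_0)$. It *succeeds* if $\rho\le s_0$ and $X=A_\rho+2\beta d\le(\frac12-\epsilon)L$. Put $Y=e^X$ on success and $Y=0$ otherwise.
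2. **Race.** After a success, the pool experts receive independent fair signs, and each has its own score starting from $0$. A racer is *kept* if its score after $s_1$ rounds is at least $3L$, and otherwise becomes idle. A kept racer is a *finisher* if its score first reaches $\lambda-X$ at a time $(g+1)n_0+u'\nu$ with $|u'|\le U$. Its weight is $\varphi(u')$.

A finisher becomes a leader of generation $g+1$ if two conditions hold: no other finisher has appeared in the same round or the preceding $2s_1$ rounds, and that generation's total weight is still below $J$. Experts with no further role become idle. A generation is *full* if its weight reaches $J$. Every generation has weight at most $J+1$, and hence $O(J)$ leaders.

Generation $1$ comes from a single race at time $0$, run with $g=u=\rho=0$ and the artificial value $Y=e^X=4JL$. The construction ends with generation $k-1$.

Following a leader up to its running maximum, and then any pool expert, collects the sum $S_\rho+2d$ during the duel. This path has score exactly $X$. So one switch leads from the birth of a leader to the birth of any of its children, with score at least $\lambda$.

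**Lemma 3 (duel).** *For large $N$, we have $2(1-5\epsilon)L\le\mathbf EY\le2L^2$ and $Y\le J\Lambda^{-\epsilon/2}$.*

**Proof.** The bound on $Y$ is part of the definition of success. A change of measure gives $\mathbf EY=e^{2\beta d}\tilde P(\text{success})$, and $e^{2\beta d}=(1+o(1))L^2$. This proves the upper bound on the mean.

Let $h=(1-4\epsilon)L$. Under $\tilde P$, the gambler's ruin formula shows that the walk falls by $d$ before rising by $1$ with probability

$$\frac{1-e^{-2\beta}}{e^{2\beta d}-e^{-2\beta}}\ge(1-o(1))\,2\beta e^{-2\beta d}.$$

There is an independent attempt at each new maximum, and $he^{-2\beta d}\to0$. So $\rho$ precedes the first visit to $\lfloor h/\beta\rfloor$ with probability at least $(1-o(1))\,2he^{-2\beta d}$.

By Hoeffding's maximal inequality, except with $\tilde P$-probability $e^{-\Omega(L)}$,

$$|\beta S_t-t\beta\tanh\beta|\le\epsilon L\quad\text{for all }t\le s_0.$$

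Suppose both events occur. Then $\beta S_{s_0}>h$, so $\rho\le s_0$. Also $c\rho\ge(\beta S_\rho-\epsilon L)/2$ and $\beta S_\rho\le h$, so

$$X\le2\beta d+\tfrac12(h+\epsilon L)\le(\tfrac12-\epsilon)L.$$

The duel therefore succeeds, and $\mathbf EY\ge(1-o(1))\,2h$. ∎

**Lemma 4 (race).** *Condition on the leader's offset $u$ and on a successful duel, or consider the initial race. For large $N$, each racer:*

- *is a finisher with probability at most $Ye^{-\lambda}$;*
- *is a finisher within any given $4s_1+1$ consecutive rounds with probability $O(Ye^{-\lambda}L^2/\sqrt\Lambda)$;*
- *contributes expected weight at least $(1-\epsilon)Ye^{-\lambda}\varphi(u)$ to the finishers.*

**Proof.** Let $b=\lambda-X$. Since $-cs_0\le X\le O(L)$, we have $b=\lambda+O(L)$. Let $\sigma$ be the first time the racer's score $A$ reaches $b$. A finisher has $\sigma=n_0+O(\nu)>s_1$, and $b\le A_\sigma\le b+\beta$. So each event in question has probability between $e^{-b-\beta}$ and $e^{-b}=Ye^{-\lambda}$ times its $\tilde P$-probability.

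Under $\tilde P$, the increments of $A$ have mean $\frac12\beta^2(1+O(\beta^2))$ and variance $\beta^2(1+O(\beta^2))$. Chebyshev's inequality gives $\tilde P(\text{kept})\to1$. Since $e^{-A}$ is a $\tilde P$-martingale, a fall by $L$ after $\sigma$ has probability at most $e^{-L}$. Thus

$$\tilde P(A_t\ge b)\le\tilde P(\sigma\le t)\le\tilde P(A_t\ge b-L)+1/\Lambda.$$

For $t=n_0+x\nu$ with $x$ bounded, $A_t$ has mean $\lambda+x\sqrt{2\lambda}+o(1)$ and variance $2\lambda+O(\sqrt\Lambda)$. The Berry–Esseen theorem gives, uniformly,

$$\tilde P(\sigma\le n_0+x\nu)=P(G\le x)+O(L/\sqrt\Lambda).$$

The second claim follows because $s_1/\nu=O(L^2/\sqrt\Lambda)$. For the third, note that $u'=u+(\sigma-n_0)/\nu+\rho/\nu$, with $\rho/\nu=o(1)$. The function $\varphi$ has bounded variation and is bounded away from zero on $[-U,U]$, so (8) gives the claim. ∎

**Proof of the Proposition.**

*From one generation to the next.* Condition on a full generation with offsets $u_j$. These are determined by the coins of earlier generations, so the new duels are independent of them and of each other.

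Let $Z=\sum_jY_j\varphi(u_j)$. By Lemma 3,

$$2(1-5\epsilon)LJ\le\mathbf EZ=O(L^2J),\qquad\operatorname{Var}Z\le J\Lambda^{-\epsilon/2}\,\mathbf EZ.$$

Hence $|Z-\mathbf EZ|\le\epsilon\,\mathbf EZ$ except with probability $O(\Lambda^{-\epsilon/2})$. Condition on duels with this property. The racers are then independent.

By Lemma 4, the expected number of finishers is $O(JL)$, and their expected total weight is at least

$$(1-\epsilon)N'e^{-\lambda}Z\ge(1-o(1))\,e^{20\epsilon}(1-\epsilon)^2(1-5\epsilon)J\ge(1+3\epsilon)J.$$

Both conclusions also hold for the initial race. The total weight is a sum of independent variables in $[0,1]$. By Chebyshev's inequality, it is at least $(1+2\epsilon)J$ except with probability $O(1/J)$.

The expected number of pairs of finishers within $2s_1$ rounds of each other is

$$O\bigl((JL)^2L^2/\sqrt\Lambda\bigr)=O(JL^4\Lambda^{-\epsilon/2}).$$

By Markov's inequality, there are at most $\epsilon J$ such pairs except with probability $O(L^4\Lambda^{-\epsilon/2})$. The finishers in no such pair then have total weight at least $J$, so the next generation is full. Since $k\le2L^2$, all $k-1$ generations are full with probability $1-o(1/L)$.

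*The supply of experts.* Trials start more than $2s_1\ge s_0+s_1$ rounds apart, so at most one complete pool is in use at a time. Every other busy expert outside the reserve is, or was, a kept racer.

A racer is kept with probability at most $e^{-3L}=\Lambda^{-3}$, and there are $O(kJ)$ trials. So at most $N/\Lambda$ racers are ever kept, except with probability $O(1/\Lambda)$. In that case $N$ experts suffice. If the supply runs out, we stop the construction and give all experts independent fair signs.

In every round, each expert's sign is plus or minus a fresh coin, selected according to the past. All signs are therefore conditionally fair.

*The reserve.* Consider a block of $n_1=n_0+O(\nu)$ rounds, and put $x=\sqrt{2(\Lambda-3L)}$. For a fair walk, $P(S_{n_1}\ge x\sqrt{n_1})\sim P(G\ge x)$ when $x\to\infty$ and $x^3/\sqrt{n_1}\to0$ [6, §VII.6]. These conditions hold here, and the probability has order $\Lambda^{5/2}/N$.

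Some reserve expert therefore has sum at least $x\sqrt{n_1}$, except with probability $e^{-\Omega(\Lambda^{3/2})}$. On the exceptional event, bound the maximum below by one fixed walk and use the Cauchy–Schwarz inequality. The expected maximum is at least $\sqrt{2n_1(\Lambda-4L)}$.

Put $\lambda_1=\beta^2n_1/2=\lambda+O(\sqrt\Lambda)$. The best reserve score on the block has expectation at least

$$2\sqrt{\lambda_1(\Lambda-4L)}-\lambda_1=\Lambda-4L-\bigl(\sqrt{\lambda_1}-\sqrt{\Lambda-4L}\bigr)^2=\lambda-O(L).\tag{9}$$

*Combining over all generations.* Suppose that all generations are full and the supply suffices. Follow the ancestry of the first leader of generation $k-1$. This uses $k-1$ segments and scores at least $(k-1)\lambda-\ln(4JL)$. Spend the remaining $n_0+O(\nu)$ rounds with the best reserve expert.

In the opposite case, which has probability $o(1/L)$, use the best reserve expert in each of $k$ blocks of length $n_0$.

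The reserve is independent of the trials, so (9) applies in both cases. The expected score is at least $k\lambda-O(L)-o(k)=k(\lambda-o(1))$. The expected regret is therefore at least

$$\frac{k(\lambda-o(1))+ckn_0}{2\beta}=k\sqrt{\frac{n_0}2\bigl(\lambda-o(1)\bigr)}.$$

Since $\lambda=\ln(2N\ln\ln N)-20\epsilon$ and $\epsilon$ is arbitrarily small, the Proposition follows. ∎
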